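\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{myclaim}{Claim}{\bfseries}{\itshape}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}\sloppy

\title{Unconditional Limits of Pure Dynamic Programming for Assignment Under Multiple Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pure Dynamic Programming for Assignment Under Multiple Preferences}
\institute{}
\maketitle

\begin{abstract}
In the multi-layered \textsc{Assignment} problem, each of $n$ agents ranks the items once in each of $\ell$ layers. Steindl and Zehavi showed that the assignments that are Pareto optimal in all layers can be enumerated in time $\OO^*(n!)$, and asked whether single-exponential time is possible in the combined number of agents, items and layers. Their evidence that $n!$ is needed rests on the Exponential Time Hypothesis, refutations of which appeared in 2026. We prove unconditional bounds for \emph{pure dynamic programs}, that is, $(\min,+)$-circuits, that compute the minimum cost of such an assignment. We consider $n$ items and complete preference lists. One layer can be handled with $\OO(n4^n)$ operations, but two layers already require $(n!)^{\Omega(1)}$ in the worst case. For every fixed $\ell$ and large $n$, the worst-case number of operations lies between $(n!)^{1-\OO(\ell^{-1/9})}$ and $(n!)^{1-\Omega(\ell^{-2})}$. Thus, in this model, enumeration has the optimal exponent exactly when the number of layers tends to infinity. The lower bounds also hold for monotone arithmetic circuits and for circuits in decomposable negation normal form.
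\end{abstract}

\section{Introduction}

In the \textsc{Assignment} problem, $n$ agents have strict preferences over $m$ items, and each agent is to receive at most one item. An assignment is \emph{Pareto optimal} if no agent can be made better off without making another one worse off. These assignments have a simple description: they are the outcomes of \emph{serial dictatorship}, in which the agents take turns to pick their favorite remaining item~\cite{AS98}.

An agent may judge the items by several criteria, or its ranking may depend on a scenario that is not yet known. Aziz, de Haan and Rastegari~\cite{AHR17} showed that it is \textsf{NP}-complete to decide whether two preference profiles have a common Pareto optimal assignment. Steindl and Zehavi~\cite{SZ20} studied the general problem, \textsc{$\alpha$-Globally Optimal Assignment}, in which there are $\ell$ profiles, called \emph{layers}, and the assignment must be Pareto optimal in $\alpha$ of them. (See~\cite{SZ21} for verification variants.) They solved it in time $\OO^*(n!)$ by testing every outcome of serial dictatorship. They also showed that time $\OO^*(2^{o(n\log n)})$ would contradict the Exponential Time Hypothesis (\textsf{ETH}). Their reductions use a number of layers that grows polynomially with $n$, and they asked whether time $2^{\OO(k)}$ is possible for $k=n+m+\ell$.

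Preprints from October 2026 give subexponential algorithms for \textsc{3-SAT}, refuting \textsf{ETH}~\cite{Cla26,Ope26}; see also~\cite{KPSXZ26}. The reductions of~\cite{SZ20} remain correct, but the lower bounds drawn from them lose their premise. We therefore ask what can be proved with no hypothesis at all about the standard way of turning $n!$ into $2^{\OO(n)}$, namely dynamic programming. For one layer this method succeeds, since it is enough to remember which agents and which items remain. The same recursion also finds a cheapest Pareto optimal assignment when every agent--item pair has a cost.

A \emph{pure dynamic program} is a recursion that combines costs using only $\min$ and $+$. It is modeled by a $(\min,+)$-circuit~\cite{JS82,JS19}. We allow the circuit to depend on the preferences in an arbitrary way, and we do not charge for constructing it. Jerrum and Snir~\cite{JS82} proved that minimum-cost perfect matching needs $2^{\Theta(n)}$ gates. This is the special case of our problem in which all lists are equal, and we know of no stronger earlier bound for the problem. The closest superexponential bounds that we know in this model are due to Kluk and Nederlof~\cite{KN25}. Building on Raz and Spieker~\cite{RS95}, they proved bounds of $2^{\Omega(w\log\log w)}$ for connectivity problems on graphs of pathwidth $w$.

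\smallskip
\noindent\textbf{Contributions and Methods.}
Call an instance \emph{square} if $m=n$, all lists are complete, and $\alpha=\ell$. Let $T_\ell(n)$ be the number of gates that a $(\min,+)$-circuit needs, for the worst square instance, to compute the minimum cost of an assignment that is Pareto optimal in all layers. Enumeration gives $T_\ell(n)=\OO(n\cdot n!)$. Table~\ref{tab:results} shows how far this can be improved.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Layers & Lower bound & Upper bound\\ \hline
$\ell=1$ & $2^{\Omega(n)}$ \cite{JS82} & $\OO(n4^n)$ [O.\ref{obs:one}]\\
$\ell=2$ & $(n!)^{1/270-o(1)}$ [T.\ref{thm:two}] & $(n!)^{24/25+o(1)}$ [T.\ref{thm:upper}]\\
fixed $\ell$ & \ $(n!)^{1-150\ell^{-1/9}-o(1)}$ [T.\ref{thm:many}]\ \ & \ $(n!)^{1-(2\ell+1)^{-2}+o(1)}$ [T.\ref{thm:upper}]\\
$\ell\to\infty$\ \ & $(n!)^{1-o(1)}$ [C.\ref{cor:iff}] & $\OO(n\cdot n!)$
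\end{tabular}
\smallskip
\caption{Bounds on $T_\ell(n)$. None of them relies on a complexity hypothesis.}
\label{tab:results}
\end{table}

The lower bounds extend to counting by monotone arithmetic circuits and to representing the solutions in decomposable negation normal form (Lemma~\ref{lem:models}). They do not apply to arbitrary algorithms for the decision problem. We have not optimized the constants, and the lower bound in the third row is informative only for very large $\ell$.

\smallskip
\noindent\textbf{Upper Bounds.}
We prove a dichotomy for the Pareto optimal assignments of one profile. Either the assignment has a short description, or it can be produced by picking the items in an order that has a short description. Once an order is fixed for every layer, only a matching problem remains.

\smallskip
\noindent\textbf{Two Layers.}
We use the two layers to encode the two sides of a bipartite expander. Across every balanced split of the items, a dynamic program must then remember $\Omega(n\log n)$ bits. This gives a negative answer, for pure dynamic programs, to the question about $n+m+\ell$.

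\smallskip
\noindent\textbf{Many Layers.}
Our main result is that the exponent tends to $1$ as $\ell$ grows. The difficulty is that the layers must leave almost $n!$ solutions, so they can impose only weak conditions, and yet the solutions must be hard to recombine. We let pairs of layers test that long products of random maps equal the identity. Such a test is cheap for one assignment to pass. We show that it is much more expensive to pass for all combinations of many partial assignments.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Asymptotic notation in the proofs refers to $n\to\infty$, with $\ell$ and all parameters that depend only on $\ell$ held fixed. We often use that $n^{cn}2^{\pm\OO(n)}=(n!)^{c\pm o(1)}$.

\smallskip
\noindent\textbf{Assignments.}
Let $A$ be a set of $n$ agents and $I$ a set of $n$ items. A \emph{profile} gives each agent a linear order on $I$, and a square instance consists of $\ell$ profiles. With complete lists, a Pareto optimal assignment leaves no agent without an item. So by an \emph{assignment} we mean a perfect matching $p\subseteq A\times I$. If $(a,b)\in p$, we write $p(a)=b$ and call $a$ the \emph{holder} of $b$. A \emph{partial assignment on} $S\subseteq I$ is a matching whose set of items is $S$.

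The \emph{trading graph} of $p$ in a profile has vertex set $I$, and it has an arc from $b$ to every item that the holder of $b$ prefers to $b$.

\begin{proposition}[\cite{AS98}; see also \cite{AHR17}]\label{prop:po}
For an assignment and a profile, the following are equivalent: the assignment is Pareto optimal; its trading graph is acyclic; it is an outcome of serial dictatorship.
\end{proposition}

A \emph{solution} is an assignment that is Pareto optimal in every layer. The set of solutions is denoted by $F$.

\smallskip
\noindent\textbf{Circuits.}
We have a variable $x_{a,b}$ for each $(a,b)\in A\times I$, and we identify a set of pairs with the product of its variables. A \emph{circuit} is an acyclic network of gates with one output gate. Each source gate is labeled by a variable or by $1$. Every other gate has two inputs and is labeled by $+$ or $\times$. The \emph{size} is the number of gates.

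Each gate $g$ produces a set $\UU_g$ of monomials. A source produces its label, a $+$ gate produces the union of the sets of its inputs, and a $\times$ gate produces all products of one monomial from each input. The circuit \emph{generates} $F$ if its output produces exactly $F$. Reading $+,\times,1$ as $\min,+,0$ turns such a circuit into a $(\min,+)$-circuit for the minimum cost of a solution. The converse is due to Jerrum and Snir~\cite{JS82}, and we include its short proof.

A \emph{DNNF}~\cite{Dar01} is a $(\vee,\wedge)$-circuit over literals in which the inputs of each $\wedge$ gate involve disjoint sets of variables. We identify a satisfying truth assignment, or \emph{model}, with its set of true variables.

\begin{lemma}\label{lem:models}
Let $F\neq\emptyset$. Each of the following, with gates of fan-in two, can be turned into a circuit that generates $F$ and is no larger:
\begin{enumerate}
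\item a $(\min,+)$-circuit over the variables and $0$ that computes $\min_{p\in F}\sum_{(a,b)\in p}x_{a,b}$ for all nonnegative costs;
\item a DNNF whose inclusion-minimal models are the members of $F$;
\item a $(+,\times)$-circuit with positive constants that computes $\sum_{p\in F}\prod_{(a,b)\in p}x_{a,b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the third case, replace all constants by $1$. In the other two cases, we first obtain a circuit that produces every member of $F$, and all of whose output monomials are divisible by members of $F$.

In the first case, read $\min,+,0$ as $+,\times,1$. Given an output monomial, let its variables cost $0$ and all others cost $1$. The minimum is then $0$, so the monomial is divisible by a solution. Given $p\in F$, let its pairs cost $1$ and all others cost $n+1$. Some output monomial has cost $n$. It has degree $n$, uses only variables of $p$, and is divisible by a solution, so it equals $p$.

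In the second case, read $\vee,\wedge$ as $+,\times$, and replace the negative literals by $1$. Expanding the DNNF gives terms in which no variable occurs twice, and the output monomials are their positive parts. Each positive part is a model, so it contains a solution. Each $p\in F$ satisfies some term, whose positive part equals $p$ by minimality.

In both cases, $F$ is the set of output monomials of minimum degree. Replace each $+$ gate whose inputs have different minimum degrees by the input with the smaller one. By induction, each gate now produces exactly its former monomials of minimum degree.\qed
\end{proof}

Hence $T_\ell(n)$ is the maximum, over square instances with $F\ne\emptyset$, of the minimum size of a circuit that generates $F$.

\begin{observation}\label{obs:mono}
$T_\ell(n)$ is nondecreasing in both $\ell$ and $n$.
\end{observation}
\begin{proof}
Repeating a layer does not change $F$. To increase $n$, add an agent $a$ and an item $b$ such that, in every layer, $a$ ranks $b$ first and all other agents rank it last. The new solutions are the sets $p\cup\{(a,b)\}$ with $p\in F$. Substituting $1$ for $x_{a,b}$ turns a circuit for them into a circuit for $F$.\qed
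\end{proof}

\smallskip
\noindent\textbf{Rectangles.}
A \emph{rectangle on} $S\subseteq I$ is a pair $(\UU,\VV)$, where $\UU$ is a set of partial assignments on $S$ and $\VV$ is a set of partial assignments on $I\setminus S$, such that $u\cup v\in F$ for all $u\in\UU$ and $v\in\VV$. We say that it \emph{contains} these solutions. Given $F'\subseteq F$, a \emph{fragment} is a subset of a member of $F'$.

The first part of the next lemma is standard. The second part adapts an argument of Gashkov and Sergeev~\cite{GS12}, which treats the case $F'=F$.

\begin{lemma}\label{lem:rect}
Let $F'\subseteq F$, and let a circuit of size $\sigma$ generate $F$.
\begin{enumerate}
\item Let $E\subseteq I$ with $|E|\ge3$. Suppose that every rectangle on a set $S$ with $|E|/3\le|S\cap E|\le 2|E|/3$ contains at most $K$ members of $F'$. Then $\sigma\ge|F'|/K$.
\item Let $K\ge2$. Suppose that every rectangle $(\UU,\VV)$ whose two sides consist of fragments satisfies $\min(|\UU|,|\VV|)\le K$. Then $\sigma\ge|F'|/K^3$.
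\end{enumerate}
\end{lemma}
\begin{proof}
For a gate $g$, let $\VV_g$ be the set of monomials $v$ such that $uv\in F$ for all $u\in\UU_g$. If $\VV_g\neq\emptyset$, then $(\UU_g,\VV_g)$ is a rectangle on some set $S_g$. Say that $g$ \emph{covers} the solutions contained in this rectangle. The definitions give three facts. The output covers every solution. If a $+$ gate $g$ covers $p$, then so does one of its inputs, with the same set $S_g$. If a $\times$ gate $g$ covers $p$, then so do both inputs, and their sets partition $S_g$.

(1) Given $p\in F'$, walk down from the output through gates that cover $p$. At a $\times$ gate, choose an input whose set contains at least half of $S_g\cap E$. Since a source has $|S_g|\le1$, we reach a gate with $|E|/3\le|S_g\cap E|\le2|E|/3$. Each such gate covers at most $K$ members of $F'$.

(2) Call $g$ \emph{heavy} if $\UU_g$ contains more than $K$ fragments. No source is heavy. We may assume that $|F'|>K$, so that the output is heavy. Given $p\in F'$, walk down from the output through heavy gates that cover $p$ for as long as possible, and charge $p$ to the last gate $g$.

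The part of $p$ on $S_g$ is either a fragment produced by a non-heavy input of a $+$ gate, or a product of fragments produced by the two non-heavy inputs of a $\times$ gate. This leaves at most $\max(2K,K^2)=K^2$ possibilities. The rest of $p$ is a fragment in $\VV_g$, and there are at most $K$ of those because $g$ is heavy. So each gate is charged at most $K^3$ times.\qed
\end{proof}

\smallskip
\noindent\textbf{Prescribing Trading Graphs.}
Both lower bounds build profiles as follows.

\begin{lemma}\label{lem:realize}
Suppose that some pairs in $A\times I$ are declared \emph{admissible}, and that $I$ is partitioned into \emph{blocks} such that each agent has at most one admissible item in each block. For each admissible pair $(a,b)$, let $N(a,b)$ be a set of other items in the block of $b$. Then there is a profile with the following property. An assignment $p$ that consists of admissible pairs is Pareto optimal if and only if the digraph with arcs from $b$ to the members of $N(a,b)$, for $(a,b)\in p$, is acyclic.
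\end{lemma}
\begin{proof}
Order the blocks. To form the list of $a$, go through the blocks in this order. Whenever a block contains an item $b$ admissible for $a$, append the members of $N(a,b)$ and then $b$. Finally, append all items not yet listed. If $(a,b)$ is admissible, then the items that $a$ prefers to $b$ are those of $N(a,b)$ and some items of earlier blocks. Thus every cycle of the trading graph lies within a block, and Proposition~\ref{prop:po} applies.\qed
\end{proof}

\smallskip
\noindent\textbf{Concentration.}
We use Azuma's inequality in the following form, which is obtained by exposing the values of the bijections one at a time.

\begin{proposition}[\cite{Mau79,McD89}]\label{prop:azuma}
Let $f$ be a function of independent, uniformly random bijections whose domains have at most $D$ elements in total. Suppose that exchanging two values of one bijection changes $f$ by at most $c$. Then $\Pr[f\le\EE f-y]\le\exp(-y^2/(2c^2D))$ for all $y>0$.
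\end{proposition}

\section{Upper Bounds for a Fixed Number of Layers}

We start with the recursion for a single layer.

\begin{observation}\label{obs:one}
$T_1(n)=\OO(n4^n)$.
\end{observation}
\begin{proof}
For nonempty $A'\subseteq A$ and $I'\subseteq I$ of equal size, let $f(A',I')=\sum_{a\in A'}x_{a,b(a)}\,f(A'\setminus\{a\},I'\setminus\{b(a)\})$, where $b(a)$ is the favorite item of $a$ in $I'$. Let $f(\emptyset,\emptyset)=1$. The monomials of $f(A,I)$ are the outcomes of serial dictatorship.\qed
\end{proof}

Given a profile, say that a pair $(a,b)$ \emph{respects} a linear order on $I$ if every item that $a$ prefers to $b$ precedes $b$ in that order. An assignment respects the order if all its pairs do. In that case its trading graph is acyclic.

\begin{lemma}\label{lem:dichotomy}
For every profile and every $0<\beta<1$, there is a set of at most $2^nn^{2\beta n}$ orders on $I$ such that all but at most $2^{\OO(n)}n^{(1-\beta^2)n}$ Pareto optimal assignments respect one of them.
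\end{lemma}
\begin{proof}
Let $h=\lceil n^{1-\beta}\rceil$ and number the agents. Given a Pareto optimal assignment $p$, we remove its pairs in $n$ rounds. In each round, every remaining agent points to its favorite remaining item. A pair $(a,b)$ \emph{arrives} in the first round in which $a$ points to $b$. Arrivals are ordered by round and then by agent. A pair $(a,b)$ is \emph{early} if it is among the first $h$ arrivals that involve $b$. The early pairs thus form a sequence of length at most $nh$.

The trading graph on the remaining items has a sink, so some remaining agent $a$ points to $p(a)$. We remove one such pair. We choose an early one if possible, and subject to this, the one with the smallest agent. Then $p$ respects the order in which the items are removed. Let $k$ be the number of early pairs in $p$.

\emph{Case 1: $k\ge\beta n$.} Record the $k$ positions that pairs of $p$ occupy in the sequence of early pairs. Record also the list of agents removed in the other $n-k$ rounds. From these data we can replay the process. In each round we know which of the early pairs that have arrived belong to $p$, and if none of those remains, we take the next agent from the list. So for each $k$, the number of possible $p$ is at most
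\[
\binom{nh}{k}n^{n-k}\le \ee^nh^kn^{n-k}\le(2\ee)^nn^{n-\beta k}\le(2\ee)^nn^{(1-\beta^2)n}.
\]

\emph{Case 2: $k<\beta n$.} Suppose that a pair $(a,b)$ that is not early is removed when $R$ is the set of remaining items. At least $h$ agents have pointed to $b$, so $b$ is the favorite in $R$ of at least $h$ agents of $A$. The set of items with this property depends only on $R$, and it has at most $n/h\le n^\beta$ members. The removal order is therefore determined by the set of rounds that remove early pairs, one of $n$ choices in each of these rounds, and one of at most $n^\beta$ choices in each other round. This gives at most $2^nn^{2\beta n}$ orders.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $\ell$, $T_\ell(n)\le(n!)^{1-(2\ell+1)^{-2}+o(1)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dichotomy} to each layer with $\beta=1/(2\ell+1)$. The solutions that are exceptions in some layer are generated one by one, using $2^{\OO(n)}n^{(1-\beta^2)n}$ gates in total.

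There are at most $2^{\ell n}n^{2\beta\ell n}=2^{\ell n}n^{(1-\beta)n}$ ways to choose one of the orders for each layer. For each choice, form the bipartite graph of the pairs that respect the chosen order in every layer. All perfect matchings of this graph are solutions, and every remaining solution arises in this way. The perfect matchings are generated with $\OO(n2^n)$ gates by treating the agents one after another and remembering the set of used items, omitting the states that have no monomial. Summing all these circuits generates $F$.\qed
\end{proof}

\section{A Superexponential Lower Bound for Two Layers}

We now show that Observation~\ref{obs:one} does not extend to a second layer. Expanders are a common tool in rectangle arguments; see, e.g.,~\cite{BCMS16}. The idea of fixing how often each label occurs is borrowed from the reduction to \textsc{Subgraph Isomorphism} of Cygan et al.~\cite{Cyg17}.

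\begin{theorem}\label{thm:two}
$T_2(n)\ge(n!)^{1/270-o(1)}$.
\end{theorem}
\begin{proof}
By Observation~\ref{obs:mono}, we may assume that $n=15M$, where $M=q^3$ for an integer $q$. Let $H$ be the bipartite multigraph formed by $13$ independent random perfect matchings between two sets $V_1,V_2$ of size $M$. Let $X\subseteq V_1$ and $Y\subseteq V_2$ satisfy $|X||Y|\ge M^2/9$. The probability that no edge joins them is at most $(1-|Y|/M)^{13|X|}\le\ee^{-13M/9}<4^{-M}$. So we can fix $H$ such that every such pair of sets is joined by an edge. Let $E$ be its edge set. Given a set $S$, call a vertex \emph{mixed} if it has an edge in $S$ and an edge outside $S$.

\begin{myclaim}\label{cl:mixed}
If $|E|/3\le|S\cap E|\le2|E|/3$, then at least $M/6$ vertices are mixed.
\end{myclaim}
\begin{proof}
Let $x=|S\cap E|/|E|$. Since $H$ is regular, at least $xM$ vertices of $V_1$ have an edge in $S$, and at least $(1-x)M$ vertices of $V_2$ have an edge outside $S$. Delete the mixed vertices from these two sets to obtain $X$ and $Y$. No edge joins $X$ and $Y$. If fewer than $M/6$ vertices are mixed, then $|X|,|Y|\ge M/6$ and $|X|+|Y|\ge5M/6$. Hence $|X||Y|\ge M^2/9$, a contradiction.\qed
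\end{proof}

\noindent\textbf{Items.}
Split each of $V_1$ and $V_2$ into \emph{groups} of $q$ vertices, and create $q$ \emph{tokens} for each group. Within a group, both the vertices and the tokens are numbered $1,\ldots,q$. The items are the $13M$ edges and the $2M$ tokens.

In layer $j\in\{1,2\}$, each group in $V_j$ defines a block of $14q$ items, consisting of its tokens and the edges at its vertices. The other tokens form singleton blocks. Color the items greedily with $28q$ colors, so that two items that share a block in either layer have different colors.

\smallskip
\noindent\textbf{Agents.}
A \emph{pattern} matches the vertices of each group bijectively to its tokens. It gives each item a label in $[q]^2$. An edge is labeled by the numbers of the tokens matched to its ends in $V_1$ and $V_2$. A token matched to vertex number $i$ is labeled $(i,i)$. The \emph{type} of an item is its color together with its label.

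There are $28q^3\le2n$ types, so there are at most $8^n$ possibilities for the vector that counts the items of each type. Choose the vector shared by the most patterns, and create $n$ agents with these numbers of types. For each pattern with this vector, fix one assignment that gives every item to an agent of its type. The types of the holders determine the pattern, so the resulting set $F'$ satisfies
\[
|F'|\ge(q!)^{2M/q}/8^n\ge q^{2M}2^{-\OO(n)}.
\]

\noindent\textbf{Layers.}
A pair $(a,b)$ is admissible if $a$ and $b$ have the same color. Let $(\lambda_1,\lambda_2)$ be the label of $a$. Layer $j$ is given by Lemma~\ref{lem:realize} with the following sets.
\begin{itemize}
\item If $b$ is an edge, then $N(a,b)$ consists of token number $\lambda_j$ in the block of $b$.
\item If $b$ is a token of a group in $V_j$, then $N(a,b)$ consists of the edges at those vertices of the group whose number is less than $\lambda_j$.
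\item Otherwise, $N(a,b)=\emptyset$.
\end{itemize}
For $p\in F'$, order the block of a group as follows: the token matched to vertex $1$, the edges at vertex $1$, the token matched to vertex $2$, the edges at vertex $2$, and so on. All arcs point backwards in this order. Thus $F'\subseteq F$.

\begin{myclaim}\label{cl:fool}
A rectangle on a set $S$ with $|E|/3\le|S\cap E|\le2|E|/3$ contains at most $4^Mq^{2M-M/6}$ members of $F'$.
\end{myclaim}
\begin{proof}
For $p\in F'$ and a token $r$, let $i_p(r)$ be the number of the vertex matched to $r$ in the pattern of $p$. Let $L(p)$ be the set of tokens matched to mixed vertices. By Claim~\ref{cl:mixed}, $|L(p)|\ge M/6$.

Let $p,p'\in F'$ be contained in the rectangle, and let $r\in L(p)$ be matched to $w\in V_j$ in the pattern of $p$. Since $w$ is mixed, it has an edge $e$ such that exactly one of $e$ and $r$ lies in $S$. The rectangle contains the solution that agrees with $p$ on the side of $e$ and with $p'$ on the side of $r$. In layer $j$, this solution has an arc from $e$ to $r$. If $i_{p'}(r)>i_p(r)$, then it also has an arc from $r$ to $e$, which is impossible. Hence $i_{p'}(r)\le i_p(r)$.

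By symmetry, if $L(p)=L(p')$, then $i_p$ and $i_{p'}$ agree on this set. There are at most $4^M$ choices for the set, and at most $q^{2M-M/6}$ choices for the values of $i_p$ outside it. Finally, $i_p$ determines $p$.\qed
\end{proof}

By Lemma~\ref{lem:rect}(1), every circuit that generates $F$ has size at least $q^{M/6}2^{-\OO(n)}=n^{n/270}2^{-\OO(n)}$.\qed
\end{proof}

These instances have $n+m+\ell=2n+2$, which gives the following.

\begin{corollary}
In each of the three models of Lemma~\ref{lem:models}, size $2^{\Omega(k\log k)}$ is necessary in the worst case, where $k=n+m+\ell$. This holds even for two layers of complete lists.
\end{corollary}

\section{A Near-Factorial Lower Bound for Many Layers}

Before presenting the construction, we prove two lemmas. The first uses the restriction to a spread subfamily that is familiar from work on sunflowers~\cite{ALWZ21}.

\begin{lemma}\label{lem:spread}
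Fix $\eps>0$ and an integer $s\ge2$, and let $n$ be sufficiently large. Let $\UU$ be a set of more than $n^{\eps n}$ partial assignments on $S$. Then there are $u_1,\ldots,u_s\in\UU$ and $X\subseteq S$ with $|X|\ge\eps n/4$ such that each item of $X$ has $s$ different holders in $u_1,\ldots,u_s$.
\end{lemma}
\begin{proof}
Initially all items of $S$ are \emph{free}. As long as some pair $(a,b)$ with $b$ free belongs to at least a $1/s^2$ fraction of the current family, keep only the members that contain it, and declare $b$ no longer free. The final family has at least $n^{\eps n}s^{-2n}\ge n^{\eps n/2}$ members. They differ only on free items, so at least $\eps n/2$ items are free.

Draw $s$ members of the final family independently and uniformly. A given free item has a repeated holder with probability at most $\binom s2/s^2<1/2$. So in some outcome, at least half of the free items have no repeated holder.\qed
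\end{proof}

The second lemma is the core of the proof. It describes what happens when many partial permutations can be combined freely and always close up into cycles of length $t$.

\begin{definition}
An \emph{$(s,t)$-array} is a directed multigraph $G$, together with a set $S\subseteq V(G)$ and arc sets $R_1,\ldots,R_s$ (\emph{rows}) and $C_1,\ldots,C_s$ (\emph{columns}) that cover all arcs, such that:
\begin{enumerate}
\item each vertex has a \emph{phase} in $\ZZ_t$, and each arc increases the phase by $1$;
\item the arcs of the rows have their tails in $S$, and those of the columns have their tails outside $S$;
\item for all $i,j\in[s]$, the set $R_i\cup C_j$ forms vertex-disjoint directed cycles of length $t$ that cover $V(G)$.
\end{enumerate}
\end{definition}

\begin{definition}
Given $t$, a set $Z$ of arcs of a directed multigraph $G$ is \emph{redundant} if the two ends of each arc in $Z$ are joined in $G-Z$ by a path of length less than $t$, ignoring directions.
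\end{definition}

This notion is in the spirit of Elek's combinatorial cost~\cite{Ele07}. In a graph of bounded degree, the head of a redundant arc is one of boundedly many candidates once $G-Z$ is known. Large redundant sets are therefore unlikely when heads are random. In a union of disjoint cycles of length $t$, only a $1/t$ fraction of the arcs can be redundant. In an array, we can reach a much larger fraction of the arcs that cross between the varying parts of the two sides.

\begin{lemma}\label{lem:core}
Let $t\ge3$ and $s\ge2^{t+1}$, and let $G$ be an $(s,t)$-array. Let $X\subseteq S$ and $Y\subseteq V(G)\setminus S$. Suppose that each arc with its tail in $X$ lies in exactly one row, and that each arc with its tail in $Y$ lies in exactly one column. Let $Q$ be the set of arcs from $X$ to $Y$. Then $G$ has a redundant set of at least $|Q|/(204\,t^{2/3})$ arcs.
\end{lemma}
\begin{proof}
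Let $r=t^{1/3}$. A \emph{$Y$-arc} is an arc with its tail in $Y$. Call a cycle of the underlying undirected multigraph \emph{short} if it contains a $Y$-arc and has length at most $2r$. Two parallel arcs count as a cycle of length two.

Take a maximal family of short cycles no two of which share a $Y$-arc. Choosing one $Y$-arc from each member gives a redundant set, so we are done if the family has at least $|Q|/r^2$ members. Assume that it has fewer, and let $W$ be the set of $Y$-arcs on its members. Then $|W|\le2|Q|/r$, and by maximality every short cycle contains an arc of $W$.

For $e\in Q$ and $j\in[s]$, let $\Gamma_j(e)$ be the arc set of the cycle through $e$ in $R_i\cup C_j$, where $R_i$ is the row of $e$. Say that $j$ is \emph{clean for} $e$ if $|\Gamma_j(e)\cap W|\le8r^2$.

\begin{myclaim}\label{cl:clean}
At least half of the arcs $e\in Q$ have at least $s/2$ clean indices.
\end{myclaim}
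\begin{proof}
An arc of $W$ lies in exactly one column $C_j$. For each of the $s$ rows $R_i$, it lies on one cycle of $R_i\cup C_j$, and this cycle has $t$ arcs. Therefore
\[
\sum_{e\in Q}\sum_{j\in[s]}|\Gamma_j(e)\cap W|\le|W|\,st\le2r^2s|Q|.
\]
So at most a quarter of the pairs $(e,j)$ are not clean, which implies the claim.\qed
\end{proof}

\begin{myclaim}\label{cl:overlap}
If $j\ne j'$ are both clean for $e$, then $|\Gamma_j(e)\cap\Gamma_{j'}(e)\cap Q|\le17r^2$.
\end{myclaim}
\begin{proof}
Each of the two cycles has one vertex in each phase, so their common arcs in $Q$ occur on both in the same cyclic order. Consider one such arc $f$ and the next one $f'$, where $f'=f$ if there is only one. Each cycle contains a path from the head of $f$ to the tail of $f'$. We call this pair of paths a \emph{gap}. The number of gaps is the quantity to be bounded.

The two paths of a gap have the same length, which is positive because $X\cap Y=\emptyset$. Their first arcs are $Y$-arcs from different columns, and hence are different. Following the paths until they first meet again gives an undirected cycle that contains a $Y$-arc. If the paths have length at most $r$, this cycle is short, so the gap contains an arc of $W$. Different gaps share no arc, so at most $16r^2$ gaps are of this kind. At most $t/r=r^2$ gaps have length greater than $r$.\qed
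\end{proof}

Put each arc of $Q$ into a set $Z_0$ independently with probability $\rho=1/(34r^2)$. Let $Z$ consist of those $e\in Z_0$ for which some $\Gamma_j(e)$ contains no other arc of $Z_0$. Then $Z$ is redundant.

Fix an arc $e\in Q$ with $g\ge s/2\ge2^t$ clean indices. For each clean $j$, let $D_j=(\Gamma_j(e)\cap Q)\setminus\{e\}$. Let $\xi_j=(1-\rho)^{-|D_j|}$ if $D_j\cap Z_0=\emptyset$, and $\xi_j=0$ otherwise. Then
\[
\EE\xi_j=1\qquad\text{and}\qquad\EE[\xi_j\xi_{j'}]=(1-\rho)^{-|D_j\cap D_{j'}|}.
\]
The last expression is at most $2^t$ for $j=j'$. By Claim~\ref{cl:overlap}, it is at most $(1-17r^2\rho)^{-1}=2$ for $j\neq j'$. The Cauchy--Schwarz inequality gives
\[
\Pr\Big[\sum_j\xi_j>0\Big]\ge\frac{g^2}{2g^2+2^tg}\ge\frac13 .
\]
This event is independent of the event $e\in Z_0$, so $\Pr[e\in Z]\ge\rho/3$. By Claim~\ref{cl:clean}, $\EE|Z|\ge\rho|Q|/6=|Q|/(204r^2)$.\qed
\end{proof}

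We are now ready to prove the main result.

\begin{theorem}\label{thm:many}
For every fixed $\ell$, $T_\ell(n)\ge(n!)^{1-150\ell^{-1/9}-o(1)}$.
\end{theorem}
\begin{proof}
Let $\eps=30\ell^{-1/9}$. We must prove the exponent $1-5\eps$, so we may assume that $\eps<1/5$. Choose a prime $t$ with $2^{42}\eps^{-9}\le t\le2^{43}\eps^{-9}$, and let
\[
\delta=\eps/4,\qquad s=2^{t+1}.
\]
We will use $2t-1$ layers, which is at most $\ell$ because $2^{44}<30^9$. By Observation~\ref{obs:mono}, it suffices to treat large $n$ of the form $n=tqM$, where $q$ and $M$ are integers and $n^\eps\le q\le2n^\eps$. Indeed, any large $n$ can be brought to this form by decreasing it by $\OO(n^\eps)$.

\smallskip
\noindent\textbf{The random construction.}
Divide the agents and the items into \emph{classes} $(k,i)\in\ZZ_t\times[q]$, each with $M$ agents and $M$ items. The $n/t$ items in the classes $(k,1),\ldots,(k,q)$ form \emph{tier} $k$. A pair is admissible if its agent and its item are in the same class, and an assignment is admissible if all its pairs are. For each $d\in[t-1]$ we make the following choices, all uniformly and independently.
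\begin{itemize}
\item For each class, choose a bijection from its items to $[M]$. Items with the same number form a \emph{$d$-block}. Thus each $d$-block has one item from each class.
\item For each admissible pair $(a,b)$, choose a label $\lambda_d(a,b)\in[q]$.
\end{itemize}
For $b$ in tier $k$, let $h_d(a,b)$ be the item of class $(k+d,\lambda_d(a,b))$ in the $d$-block of $b$. An admissible assignment $p$ defines maps $\varphi_{d,p}:I\to I$ by $\varphi_{d,p}(b)=h_d(a,b)$, where $a$ is the holder of $b$.

Call an admissible assignment $p$ \emph{closed} if, for every $d$, the $t$-th iterate of $\varphi_{d,p}$ fixes every item of tier $0$. Since $t$ is prime, the iteration passes through all the tiers $0,d,2d,\ldots$ before it returns to tier $0$. Within a $d$-block, the condition says that a composition of $t$ maps $[q]\to[q]$ is the identity. All $t$ maps are then bijections. So if $p$ is closed, each $\varphi_{d,p}$ is a permutation of $I$ all of whose cycles have length $t$.

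\smallskip
\noindent\textbf{The layers.}
In the first layer, each agent ranks the items of its own class first, in an order common to the class, followed by all other items. For each $d\in[t-1]$ we add two layers, $(d,<)$ and $(d,>)$, by applying Lemma~\ref{lem:realize} to the $d$-blocks with the following sets.
\begin{itemize}
\item If $b$ is not in tier $-d$, then $N(a,b)=\{h_d(a,b)\}$ in both layers.
\item If $b$ is in tier $-d$, then $N(a,b)$ consists of the items of its $d$-block in the classes $(0,i)$, where $i<\lambda_d(a,b)$ in layer $(d,<)$, and $i>\lambda_d(a,b)$ in layer $(d,>)$.
\end{itemize}

\begin{myclaim}\label{cl:closed}
An assignment is a solution if and only if it is admissible and closed.
\end{myclaim}
\begin{proof}
Consider the first layer. If an agent holds an item outside its class, then some item of its class is held by another such agent, and the first agent prefers that item to its own. Following these arcs yields a cycle. Conversely, for an admissible assignment all arcs stay within a class and follow its common order. So the first layer accepts exactly the admissible assignments.

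Now let $p$ be admissible, and fix $d$ and a $d$-block. Name the items of the block by their classes, and write $\varphi_{d,p}^t(0,i)=(0,\psi(i))$. Consider the digraph of Lemma~\ref{lem:realize} for layer $(d,<)$. Every cycle in it passes through tier $0$, and the walks of length $t$ from $(0,i)$ end exactly at the items $(0,i')$ with $i'<\psi(i)$. If $\psi(i)>i$ for some $i$, there is a cycle. Otherwise the index decreases on every return to tier $0$, and there is no cycle. Symmetrically, layer $(d,>)$ has no cycle in this block if and only if $\psi(i)\ge i$ for all $i$. Both conditions hold exactly when $\psi$ is the identity.\qed
\end{proof}

Call a solution $p$ \emph{expanding} if all $X,Y\subseteq I$ with $|X|,|Y|\ge\delta n$ satisfy
\begin{equation}\label{eq:expand}
\big|\{(b,d)\in X\times[t-1] : \varphi_{d,p}(b)\in Y\}\big|\ge\delta^2tn/2 .
\end{equation}
Let $F'$ be the set of expanding solutions.

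\begin{myclaim}\label{cl:many}
$\EE|F'|\ge n^{(1-2\eps)n}2^{-\OO(n)}$.
\end{myclaim}
\begin{proof}
There are $(M!)^{tq}\ge(n/(\ee tq))^n$ admissible assignments. Fix one of them, $p$, and fix the blocks. In each $d$-block, the $t$ maps are independent and uniform, so their composition is the identity with probability $(q!)^{t-1}/q^{qt}\ge\ee^{-qt}q^{-q}$. These events are independent for the $(t-1)M\le n/q$ blocks. Hence $p$ is closed with probability at least $\ee^{-tn}q^{-n}$. Since $q\le2n^\eps$, it remains to show that, conditioned on being closed, $p$ is expanding with probability at least $1/2$.

The probability of being closed does not depend on the blocks, so the conditioning does not change their distribution. In each $d$-block, the $t$ maps become a uniform tuple of permutations whose composition is the identity. Such a tuple can be sampled by choosing independent uniform permutations $\gamma_k$ of $[q]$, for $k\in\ZZ_t$, and using $\gamma_{k+d}^{-1}\circ\gamma_k$ from tier $k$ to tier $k+d$.

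Fix $X$ and $Y$, and let $f$ be the left side of~\eqref{eq:expand}. It is a function of independent uniform bijections whose domains have at most $2tn$ elements in total. Exchanging two values of one bijection conjugates one map $\varphi_{d,p}$ by a transposition, so it changes $f$ by at most $4$. For $b$ in tier $k$, the item $\varphi_{d,p}(b)$ is uniform in tier $k+d$. Summing over $d$ and over $b\in X$ gives
\[
\EE f\ge|X|\cdot\frac{|Y|-n/t}{n/t}\ge\delta n(\delta t-1)\ge\tfrac34\delta^2tn .
\]
By Proposition~\ref{prop:azuma}, \eqref{eq:expand} fails with probability at most $\exp(-\delta^4tn/1024)\le\ee^{-4n}$. A union bound over the at most $4^n$ pairs $(X,Y)$ completes the proof.\qed
\end{proof}

For a set $P$ of admissible pairs, let $G(P)$ be the directed multigraph on $I\times[t-1]$ that has one arc from $(b,d)$ to $(h_d(a,b),d)$ for each $(a,b)\in P$ and each $d\in[t-1]$. Call $P$ \emph{bad} if $|P|\le sn$, every vertex of $G(P)$ is incident to at most $3s$ arcs, and $G(P)$ has a redundant set of at least $2sn/\eps$ arcs.

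\begin{myclaim}\label{cl:bad}
The probability that a bad set exists is at most $2^{\OO(n)}n^{-sn}$.
\end{myclaim}
\begin{proof}
Fix the blocks, and let $z=\lceil2sn/\eps\rceil$. Subsets of redundant sets are redundant, so it suffices to consider redundant sets of exactly $z$ arcs. There are at most $(\ee n/s)^{sn}\le n^{sn}$ sets $P$ of at most $sn$ pairs. The arcs of $G(P)$ are indexed by $P\times[t-1]$, so there are at most $2^{stn}$ candidates for a redundant set $Z$.

Fix $P$ and $Z$, and reveal the labels of the arcs outside $Z$. This determines $G(P)-Z$. If this graph has a vertex of degree greater than $3s$, then $P$ is not bad. Otherwise, for $Z$ to be redundant, the head of each of its arcs must be one of the at most $(3s)^t$ vertices at distance less than $t$ from its tail. These heads are independent, and each is uniform among $q$ vertices. So the probability is at most $((3s)^t/q)^z\le2^{\OO(n)}n^{-2sn}$, using $q\ge n^\eps$. The claim follows by a union bound.\qed
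\end{proof}

We always have $|F'|\le n^n$. So, for large $n$, the outcomes with a bad set contribute at most $1$ to $\EE|F'|$. By Claim~\ref{cl:many}, we can fix an outcome that has no bad set and satisfies $|F'|\ge n^{(1-2\eps)n}2^{-\OO(n)}$.

\begin{myclaim}\label{cl:thin}
Every rectangle $(\UU,\VV)$ whose two sides consist of fragments satisfies $\min(|\UU|,|\VV|)\le n^{\eps n}$.
\end{myclaim}
\begin{proof}
Suppose that both sides are larger, and let the rectangle be on $S$. Lemma~\ref{lem:spread} gives $u_1,\ldots,u_s\in\UU$ with different holders on each item of a set $X\subseteq S$. It also gives $v_1,\ldots,v_s\in\VV$ with different holders on each item of a set $Y\subseteq I\setminus S$. Here $|X|,|Y|\ge\delta n$. Let $P$ be the union of these $2s$ partial assignments, so that $|P|\le sn$.

We view $G(P)$ as an $(s,t)$-array with the set $S\times[t-1]$. The row $R_i$ consists of the arcs that come from $u_i$, and the column $C_j$ of those that come from $v_j$. For $b$ in tier $k$, the vertex $(b,d)$ has phase $kd^{-1}\in\ZZ_t$. The third condition of the definition holds by Claim~\ref{cl:closed}, because $u_i\cup v_j\in F$. Each vertex has at most $s$ outgoing arcs, and at most one incoming arc from each row and from each column. So its degree is at most $3s$.

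The sets $X\times[t-1]$ and $Y\times[t-1]$ satisfy the hypothesis of Lemma~\ref{lem:core}. Let $Q$ be the set of arcs from the first to the second. Each $u_i$ is part of an expanding solution, so by~\eqref{eq:expand} each row contains at least $\delta^2tn/2$ arcs of $Q$. No arc of $Q$ lies in two rows, and hence $|Q|\ge s\delta^2tn/2=s\eps^2tn/32$. Since $t^{1/3}\ge2^{14}\eps^{-3}$, Lemma~\ref{lem:core} gives a redundant set of size at least
\[
\frac{s\eps^2t^{1/3}n}{6528}\ge\frac{2^{14}}{6528}\cdot\frac{sn}{\eps}\ge\frac{2sn}{\eps}.
\]
Thus $P$ is bad, a contradiction.\qed
\end{proof}

By Claim~\ref{cl:thin} and Lemma~\ref{lem:rect}(2) with $K=n^{\eps n}$, every circuit that generates $F$ has size at least $|F'|/n^{3\eps n}\ge n^{(1-5\eps)n}2^{-\OO(n)}$.\qed
\end{proof}

\begin{corollary}\label{cor:iff}
For any function $\ell(n)$ with positive integer values, $T_{\ell(n)}(n)\ge(n!)^{1-o(1)}$ if and only if $\ell(n)\to\infty$.
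\end{corollary}
\begin{proof}
($\Rightarrow$) If $\ell(n)\le\ell_0$ for infinitely many $n$, then Observation~\ref{obs:mono} and Theorem~\ref{thm:upper} keep the exponent bounded away from $1$ along these $n$.

($\Leftarrow$) For every fixed $\ell_0$, we have $T_{\ell(n)}(n)\ge T_{\ell_0}(n)$ for all large $n$. Apply Theorem~\ref{thm:many} and let $\ell_0$ grow.\qed
\end{proof}

\section{Conclusion and Future Research}

We studied how much pure dynamic programming can save over the enumeration algorithm of Steindl and Zehavi when it optimizes over the solutions of a square instance. It achieves single-exponential size for one layer, and this already fails for two. It saves a constant power of $n!$ for every fixed number of layers, but that power decays polynomially in $\ell$. A general improvement of the exponent for the cost version must therefore use something that these circuits lack, such as subtraction or branching on the costs. Three questions remain open.
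\begin{enumerate}
\item What is the exponent of $n!$ in $T_2(n)$?
\item The saving in the exponent lies between $\Omega(\ell^{-2})$ and $\OO(\ell^{-1/9})$. What is its order of growth?
\item Does the convex hull of the solutions of a two-layer instance always have a linear extended formulation of size $2^{\OO(n)}$?
\end{enumerate}
Our results also leave unanswered whether an unrestricted algorithm can decide the problem in time $2^{\OO(n+m+\ell)}$.

\end{document}
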